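# Reasoning about Best-Response Relevance in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanised games of Hammond, Fox, Everitt, Carey, Abate, and Wooldridge record which parts of a game an agent must know in order to choose a decision rule. For agents playing best responses, those authors prove that a pair of d-separation tests identifies these dependencies soundly and completely. Their proof relies on the criterion for requisite probability nodes and on Koller and Milch's completeness construction. We give a short proof that uses neither, guided by three questions:

- i) What do the two tests detect when taken together?
- ii) Why is the criterion sound?
- iii) Why is it complete?

For i), the tests detect exactly whether the variable and the decision both lead to a single utility variable of the deciding agent. For ii), if they do not, then changing the variable's mechanism shifts the agent's objective by a constant. For iii), if they do, then a game in which variables compute the conjunction of their parents exhibits the dependency.

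**Contents.** 1 Introduction · 2 Background · 3 Shared Utilities and Relevance · 4 Discussion · A Proofs · B Further Examples

## Notation

| Symbol | Object |
|---|---|
| $\mathrm{An}(\mathbf S)$ | The set $\mathbf S$ together with its ancestors |
| $\mathbf{Pa}_V$, $\mathbf{Desc}_V$ | Parents and descendants of $V$ |
| $\mathbf{Fa}_V$ | $\mathbf{Pa}_V\cup\{V\}$ |
| $J$ | Expected utility of the deciding agent |
| $\mathsf M_V$, $\Pi_D$ | Mechanism variables for $V$ and for a decision $D$ |
| $r_D$ | Best-response relation for $D$ |
| $\mathbf U_D$ | The deciding agent's utility variables that descend from $D$ |

## 1 Introduction

When part of a game is altered, its players may change their behaviour in response. To predict the effect of such an intervention, one needs to know which alterations can affect which decisions. In the causal games of Hammond et al. [3], this information is carried by edges between *mechanism variables*.

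The central structural result of that work is a sound and complete graphical criterion for these edges when agents play best responses [3, Proposition 3]. The purpose of this paper is to prove that result directly from the definitions. The only probabilistic fact we need is that a conditional distribution sums to one.

### 1.1 Contributions

We answer the questions above as follows.

i) *What do the two tests detect when taken together?*
- We show that their disjunction is equivalent to a condition on ancestors, with no conditioning sets or colliders.

ii) *Why is the criterion sound?*
- We derive soundness from the additivity of utility, without appealing to the soundness of d-separation or conditioning on any event.

iii) *Why is it complete?*
- We give one deterministic construction that covers every graph and every choice of domains. Checking it amounts to evaluating two decision rules in two environments.

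Section 2 gives the definitions, and Section 3 states the theorem and explains the argument. The full proof is in Appendix A. Appendix B treats utility variables with children and is not needed for that proof.

### 1.2 Related Work

Koller and Milch introduced multi-agent influence diagrams and characterised *strategic relevance* between decisions by a d-separation test [4]. Hammond et al. extend relevance to all mechanisms and add a second test for best responses [3]. Later work on interventions applies the criterion in this two-test form [5].

The closest work to ours is the original proof [3, Appendix A.2]. For soundness, it expresses expected utility through conditional queries and applies the criterion for requisite probability nodes [2]. For completeness, it has two cases. The first is referred to Koller and Milch's proof, which must build a game from an arbitrary active path. The second copies a value along a directed path and exploits the agent's indifference in a context of probability zero. We borrow both deterministic propagation and the use of indifference from this second case. Replacing copies by conjunctions makes the first case unnecessary.

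Our soundness argument uses familiar ideas. Summing out non-ancestors is the removal of barren nodes [7], and tracking which choices can reach each term of an additive reward is known as locality of interaction in multi-agent planning [6]. What we add is the reduction of the criterion to a condition on ancestors, together with the single construction proving its completeness. We are not aware of an earlier account of either.

## 2 Background

This section recalls the required definitions from [3, 4]. For a set $\mathbf S$ of vertices in a directed acyclic graph (DAG), $\mathrm{An}(\mathbf S)$ is the set of vertices having a directed path, possibly of length zero, to a member of $\mathbf S$.

### 2.1 Graphical Models

**Definition 1.** A **path** is a sequence of distinct vertices in which consecutive vertices are joined by an edge in either direction. An interior vertex is a **collider** if both of its edges on the path point into it. The path is **active** given $\mathbf Z$ if every collider is in $\mathrm{An}(\mathbf Z)$ and no other interior vertex is in $\mathbf Z$. We write $X\not\perp\mathbf Y\mid\mathbf Z$ if some path from $X$ to a member of $\mathbf Y$ is active given $\mathbf Z$, omitting $\mathbf Z$ when it is empty.

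### 2.2 Game-Theoretic Models

**Definition 2** ([4]). A **multi-agent influence diagram (MAID)** has a finite DAG $\mathcal G$ whose vertices $\mathbf V$ are partitioned into chance variables and, for each agent $i$, decisions $\mathbf D^i$ and real-valued utility variables $\mathbf U^i$. Each non-decision variable has a conditional probability distribution (CPD) given its parents. A CPD for a decision is chosen by its owner and is called a **decision rule**.

As in the proofs of [3], each domain is finite with at least two values, and utility variables have no children. Appendix B removes the latter convention.

We call a CPD $m_W$ for any variable $W$ a *mechanism*. Choosing a mechanism for every variable gives the joint distribution

$$\Pr(\mathbf v)=\prod_{W\in\mathbf V}m_W(w\mid\mathbf{pa}_W).\tag{1}$$

The *independent mechanised graph* adds to $\mathcal G$ a vertex $\mathsf M_W$ and an edge $\mathsf M_W\to W$ for each $W$ [1, 3]. For a decision $D$, we write $\Pi_D$ for $\mathsf M_D$. The symbol $\not\perp$ always refers to this graph, whereas $\mathbf{Pa}_D$ and $\mathbf{Fa}_D$ refer to $\mathcal G$.

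Fix $D\in\mathbf D^i$. Given a decision rule $\pi$ for $D$ and mechanisms $\mathbf m=(m_W)_{W\ne D}$ for the other variables, let

$$J(\pi,\mathbf m)=\sum_{U\in\mathbf U^i}\mathbb E_{\pi,\mathbf m}[U],\qquad r_D(\mathbf m)=\operatorname*{arg\,max}_{\pi}J(\pi,\mathbf m).$$

**Definition 3** ([3]). For $V\neq D$, the mechanism variable $\mathsf M_V$ is **$\mathcal R^{\mathrm{BR}}$-relevant** to $\Pi_D$ if $r_D(\mathbf m)\ne r_D(\mathbf m')$ for some $\mathbf m$ and $\mathbf m'$ that differ only at $V$.

## 3 Shared Utilities and Relevance

We now state the criterion of Hammond et al. alongside the condition on ancestors, and then explain why the latter is easier to work with.

### 3.1 The Criterion

**Theorem 1.** *Let $D\in\mathbf D^i$, let $V\ne D$ be any other variable, and put $\mathbf U_D=\mathbf U^i\cap\mathbf{Desc}_D$. The following are equivalent:*

- *(a) $\mathsf M_V$ is $\mathcal R^{\mathrm{BR}}$-relevant to $\Pi_D$.*
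- *(b) $\mathbf U_D\ne\varnothing$, and at least one of $\mathsf M_V\not\perp\mathbf U_D\mid\mathbf{Fa}_D$ and $\mathsf M_V\not\perp\mathbf{Pa}_D$ holds.*
- *(c) There is some $U\in\mathbf U^i$ such that $V,D\in\mathrm{An}(U)$.*

The equivalence of (a) and (b) is Proposition 3 of [3]. Here $V$ may be a chance, decision, or utility variable, and nothing is assumed about the agents' recall. Condition (c) can also be written as $V\in\mathrm{An}(\mathbf U_D)$.

**Example 1** (Job Market [3]). A worker of type $T$ chooses an education $D^1$, which a firm sees before making a hiring decision $D^2$. The graph consists of $T\to D^1\to D^2$, the worker's utility $U^1$ with parents $T,D^1,D^2$, and the firm's utility $U^2$ with parents $T,D^2$. The set $\mathrm{An}(U^1)$ omits only $U^2$, and $\mathrm{An}(U^2)$ omits only $U^1$. So for each decision rule, every other mechanism is relevant except that of the opponent's utility. This agrees with the relevance graph in [3].

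### 3.2 Soundness and Completeness

The expectation of a utility variable $U$ depends only on the mechanisms of $\mathrm{An}(U)$. If (c) fails, then no term of $J$ involves both $m_V$ and $\pi$, so $m_V$ cannot affect how decision rules are ranked.

If (c) holds, let each variable be true exactly when all its parents are, and reward the agent only when $U$ is true. Forcing either $V$ or $D$ to be false then loses the reward. The agent's choice at $D$ therefore matters initially, but ceases to matter once $V$ is forced to be false.

Finally, (b) reduces to (c) because an active path need only be followed as far as its first collider. That collider leads to $D$, and hence to a utility variable of the agent, so the rest of the path can be ignored.

## 4 Discussion

### 4.1 Advantages and Disadvantages of the Approach

Besides shortening the proof, condition (c) makes some properties of relevance immediate. All mechanisms relevant to $\Pi_D$ can be found by one forward search from $D$ and one backward search from $\mathbf U_D$. Relevance is also symmetric between two decisions of the same agent. Consequently, the best-response relevance graph on one agent's decisions is acyclic only if it has no edges.

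The argument does not reprove Koller and Milch's theorem on strategic relevance. That notion disregards differences between rules in contexts of probability zero, whereas Definition 3 counts any change in the set of best responses. Our use of ties reflects this definition. In the graph $V\to D\to U$, for instance, $\mathsf M_V$ is relevant, yet always choosing a fixed best action is a best response for every $m_V$.

### 4.2 Future Work

Hammond et al. allow many other relations in place of $r_D$. Our soundness argument applies to any of them that is determined by the differences $J(\pi,\mathbf m)-J(\pi',\mathbf m)$. It would be useful to know for which such relations condition (c) is also complete.

## References

[1] A. P. Dawid. Influence diagrams for causal modelling and inference. *International Statistical Review* 70(2):161–189, 2002.

[2] D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20(5):507–534, 1990.

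[3] L. Hammond, J. Fox, T. Everitt, R. Carey, A. Abate, and M. Wooldridge. Reasoning about causality in games. *Artificial Intelligence* 320:103919, 2023. arXiv:2301.02324.

[4] D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45(1):181–221, 2003.

[5] M. Mishra, J. Fox, and M. Wooldridge. Characterising interventions in causal games. arXiv:2406.09318, 2024.

[6] F. A. Oliehoek, M. T. J. Spaan, S. Whiteson, and N. Vlassis. Exploiting locality of interaction in factored Dec-POMDPs. In *Proceedings of AAMAS*, pages 517–524, 2008.

[7] R. D. Shachter. Evaluating influence diagrams. *Operations Research* 34(6):871–882, 1986.

## A Proofs

*Proof of Theorem 1.*

**(a) ⇒ (c).** Let $U\in\mathbf U^i$. The set $\mathrm{An}(U)$ contains the parents of all its members. We can therefore sum the other variables out of (1) in reverse topological order, each sum deleting that variable's own factor. Hence $\mathbb E[U]$ depends only on the mechanisms of $\mathrm{An}(U)$.

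Suppose that (c) fails, and let $\mathbf m,\mathbf m'$ differ only at $V$. Each term of

$$J(\pi,\mathbf m)-J(\pi,\mathbf m')=\sum_{U\in\mathbf U^i}\big(\mathbb E_{\pi,\mathbf m}[U]-\mathbb E_{\pi,\mathbf m'}[U]\big)$$

is either zero, because $V\notin\mathrm{An}(U)$, or independent of $\pi$, because $D\notin\mathrm{An}(U)$. The two objectives thus differ by a constant, so $r_D(\mathbf m)=r_D(\mathbf m')$ and (a) fails.

**(c) ⇒ (a).** Take $U$ as in (c). In each domain, label two distinct values *true* and *false*, with *true* the larger of the two for $U$. Define two deterministic mechanisms for each variable:

- AND outputs *true* if all parents are *true* (in particular, if there are none), and *false* otherwise.
- OFF always outputs *false*.

Let $\mathbf m$ assign OFF to the utility variables other than $U$, and AND to every remaining variable except $D$. Obtain $\mathbf m'$ by changing the mechanism of $V$ to OFF. Under either setting, all utility variables other than $U$ are constant, so the best responses are the rules that maximise $\Pr(U=\textit{true})$. For the two rules above, this probability is:

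| | $\pi=\mathrm{AND}$ | $\pi=\mathrm{OFF}$ |
|---|:---:|:---:|
| $\mathbf m$ | 1 | 0 |
| $\mathbf m'$ | 0 | 0 |

In the top-left entry, every variable in $\mathrm{An}(U)$ uses AND, since the other utility variables have no children. All of them are therefore *true*, by induction along a topological order. In the other three entries, $V$ or $D$ is *false*. Both mechanisms output *false* whenever a parent is *false*, so this value propagates along a directed path to $U$.

Thus $r_D(\mathbf m)$ contains exactly one of the two rules, whereas $r_D(\mathbf m')$ contains both or neither. The two sets differ, which proves (a).

**(b) ⇒ (c).** Take an active path witnessing either test. It begins with $\mathsf M_V\to V$, the only edge at $\mathsf M_V$. Follow it for as long as its edges point forwards, stopping at a vertex $W$, so that $V\in\mathrm{An}(W)$. Either $W$ ends the path and lies in $\mathbf U_D\cup\mathbf{Pa}_D$, or it is a collider and lies in $\mathrm{An}(\mathbf{Fa}_D)$. Since $\mathbf U_D\ne\varnothing$, we have $\mathbf{Fa}_D\subseteq\mathrm{An}(\mathbf U_D)$. In both cases, then, $W$ lies in $\mathrm{An}(\mathbf U_D)$, and so does $V$.

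**(c) ⇒ (b).** Take $U$ as in (c), so that $U\in\mathbf U_D$, and a directed path from $\mathsf M_V$ to $U$. This path has no colliders. If it meets $\mathbf{Pa}_D$, an initial segment shows that $\mathsf M_V\not\perp\mathbf{Pa}_D$. Otherwise it also avoids $D$, because $V\ne D$ means that it could enter $D$ only from $\mathbf{Pa}_D$. It is then active given $\mathbf{Fa}_D$, so $\mathsf M_V\not\perp\mathbf U_D\mid\mathbf{Fa}_D$. ∎

## B Further Examples

Suppose now that utility variables may have children. Only the proof of (c) ⇒ (a) used the contrary assumption. The following variant of our construction shows that the criterion remains complete, in the sense that some MAID over the given graph exhibits relevance.

**Proposition 1.** *If utility variables may have children, then (c) implies (a) for some choice of binary domains.*

*Proof.* Take $U$ as in (c), and let $K=|\mathbf U^i|$. Give $U$ the values $\textit{true}=K$ and $\textit{false}=0$. Give the other members of $\mathbf U^i$ the values $\textit{true}=0$ and $\textit{false}=1$. Let $\mathbf m$ assign AND to every variable except $D$, and let $\mathbf m'$ change the mechanism of $V$ to OFF.

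Under $\mathbf m$, the parents of $D$ are all *true*. If $D$ is *true*, then so is every variable, and the agent receives $K$. If $D$ is *false*, then so is $U$, and the agent receives at most $K-1$. Hence $r_D(\mathbf m)$ contains AND but not OFF.

Under $\mathbf m'$, the variable $U$ is *false* for both rules. Switching from AND to OFF can only turn further variables *false*, which cannot lower the agent's payoff. So if $r_D(\mathbf m')$ contains AND, it also contains OFF. Therefore $r_D(\mathbf m)\ne r_D(\mathbf m')$. ∎

In this wider setting, the freedom to choose the domains is necessary.

**Example 2.** Consider one agent and the graph $D\to U_1\to U_2\leftarrow V$, where $U_1$ has domain $\{0,2\}$ and $U_2$ has domain $\{0,1\}$. Condition (c) holds. Let $q_d$ be the probability that $U_1=2$ after action $d$. Let $a$ and $b$ be the probabilities that $U_2=1$ when $U_1$ is set to $2$ and $0$ respectively, averaged over $V$. Action $d$ then has expected utility $b+(2+a-b)q_d$. Since $2+a-b\ge1$, the best responses are exactly the distributions supported on the maximisers of $q_d$. These do not depend on $m_V$, so (a) fails for these domains.
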